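\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\poly}{\mathrm{poly}}

\title{On the Approximability of Quasiconvex Combinations of\\ More than Two Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the \textsc{Greedy} guarantee of \citet{perrault}, for a quasiconvex function $\Psi$ of one submodular gain and one submodular cost, extends to several gains and $m$ costs. All set functions are non-negative, monotone and submodular on $n$ elements, and the costs have curvature at most a constant $c<1$. The function $\Psi$ is non-decreasing in the gains and non-increasing in the costs, and the approximation factor applies to the gains only. For fixed $m$ and $7\le t\le m/4$, the best factor achievable with $\cO(n^t)$ value queries is $\exp(-\Theta(m/t))$, for any fixed number of gains. The hardness already holds for the difference, and for the ratio, of a modular gain and a concave function of $m$ modular costs. Under Gap-ETH it also holds, in terms of running time, for explicitly given objectives. The matching algorithm rests on a fractional covering result for orthants. We also find a threshold when the number of functions grows. With $\cO(\log n)$ functions, polynomially many queries give the factor $n^{-\delta}$ for every fixed $\delta\in(0,1)$. With $\omega(\log n)$ costs, they cannot give $n^{-1+\delta}$, although $1/n$ is trivial.
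\end{abstract}

\section{Introduction}
Many selection problems weigh the benefit of a set against what has to be paid for it, and both quantities often have diminishing returns. For a function $f$ on the subsets of $[n]\triangleq\{1,\dots,n\}$, write $f(i|A)\triangleq f(A\cup\{i\})-f(A)$ for $i\notin A$. The function is \emph{monotone} if these marginals are non-negative, \emph{submodular} if they do not increase with $A$, and \emph{modular} if they do not depend on $A$. A monotone submodular function $g$ has \emph{curvature at most $c$} if $g(i|[n]\setminus\{i\})\ge(1-c)g(i|\emptyset)$ for all $i$. Throughout, $c\in[0,1)$ is fixed and
\[\gamma\triangleq 1-e^{c-1}.\]

\citet{perrault} showed that one greedy pass handles the difference of submodular (DS) functions $f-g$, their ratio (RS) $f/g$, and every other quasiconvex combination $\Psi(f,g)$ that is non-decreasing in $f$. It finds a set $S$ with $\Psi(f(S),g(S))\ge\Psi(\gamma f(S^*),g(S^*))$ for all $S^*$. They asked for a generalization to more than two functions. We show that the factor must then decay exponentially with the number of costs, and we find the rate of decay up to a constant.

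\paragraph{The problem with several gains and costs}
Let $f=(f_1,\dots,f_k)$ be the \emph{gains} and $g=(g_1,\dots,g_m)$ the \emph{costs}. All of them are non-negative, monotone and submodular, they need not vanish at $\emptyset$, and each cost has curvature at most $c$. Let $\Psi:\R_+^k\times\R_+^m\to\R$ be quasiconvex (its sublevel sets are convex), non-decreasing in its first $k$ variables and non-increasing in the others.

\begin{problem}[Weak approximation with factor $\alpha\le1$]\label{pb}
Find $S\subseteq[n]$ such that
\[\Psi(f(S),g(S))\ \ge\ \Psi(\alpha f(S^*),g(S^*))\qquad\text{for all }S^*\subseteq[n].\]
\end{problem}

A \emph{query} evaluates a gain or a cost on a set, or evaluates $\Psi$ at an arbitrary point of its domain. A randomized algorithm \emph{achieves} the factor $\alpha>0$ if it solves Problem~\ref{pb} with probability at least $2/3$ on every instance.

\paragraph{Applications}
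The basic examples have one gain and are of the form
\begin{equation}\label{eq:obj}
f(S)-\phi\big(g_1(S),\dots,g_m(S)\big)\qquad\text{or}\qquad\frac{f(S)}{\phi\big(g_1(S),\dots,g_m(S)\big)},
\end{equation}
where $\phi:\R_+^m\to\R$ is positive, concave and non-decreasing. We call such a $\phi$ a \emph{tariff}. Here a set consumes $m$ resources, and $\phi$ is the price of the bundle. Concavity arises from volume discounts, or from choosing the cheapest of several contracts that each have a fixed fee and unit prices. Both objectives are instances of Problem~\ref{pb}. They are the analogues, for several resources, of the examples $f-\sqrt g$ and $f/\sqrt g$ of \citet{perrault}.

\paragraph{Already known results}
For one gain and one modular cost, the weak factor $1-1/e$ for DS goes back to \citet{svw}; see also \citet{harshaw}. The algorithm that \citet{perrault} analyze is \textsc{GreedRatio} \citep{bai}, followed by a selection step.

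With more functions, the usual approach is to solve a grid of weighted-sum problems and obtain an approximate convex Pareto set \citep{dy,helfrich}. Related schemes minimize quasiconcave functions of low rank \citep{kn,goyal}. If all the functions are modular, one can also enumerate the vertices of a zonotope \citep{onn}. These methods are polynomial for a fixed number of functions, but the degree of the polynomial grows with that number.

On the negative side, \citet{kn} prove logarithmic inapproximability of quasiconcave minimization when the rank is unrestricted. Exact $L_p$-norm maximization over a zonotope was recently shown to be W[1]-hard in the dimension \citep{dj,das}. That problem, however, is fixed-parameter tractable at every fixed accuracy. Moreover, a monotone submodular gain can be maximized under $m$ known knapsack constraints within a factor $\Omega(1/m)$ in polynomial time \citep{bansal}. One might therefore expect a constant or inverse polynomial factor for Problem~\ref{pb}, with a degree that does not depend on $m$. We are not aware of an earlier result that excludes this.

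\paragraph{Contributions}
For fixed $k,m,t$, let $\alpha^*(k,m,t)$ be the supremum of the factors achievable with $\cO(n^t)$ queries. The hidden constant may depend arbitrarily on $k,m,t,c$ and the factor. Our main result (Corollary~\ref{cor:main}) is that, for every integer $t\ge7$,
\[\gamma\, e^{-m/(t-6)}\ \le\ \alpha^*(k,m,t)\ \le\ 2^{-\lfloor m/(4t)\rfloor}.\]
The number of gains appears in neither bound. Any constant factor requires $n^{\Omega(m)}$ queries, and at a fixed degree the factor is exponentially small in $m$.

Section~\ref{sec:hard} gives the hardness, already for the objectives \eqref{eq:obj} with modular functions. It is unconditional in the query model, and it holds under Gap-ETH when the tariff is given by a formula. Section~\ref{sec:greedy} gives the matching algorithm, which is deterministic. It also shows that approximability with polynomially many queries collapses once $m/\log n\to\infty$ (Corollary~\ref{cor:log}).

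\section{Hardness of differences and ratios with several costs}\label{sec:hard}
The next theorem has free parameters, so that it applies both when $m$ is fixed and when it grows with $n$.

\begin{thm}\label{thm:oracle}
Let $a\ge1$, $q\ge2$ and $1\le\tau<b$ be integers. Let $m\ge2ab$, $n\ge(bq)^a$ and $(\tau/b)^a<\alpha\le1$. There are non-negative monotone modular functions $f,g_1,\dots,g_m$ on $[n]$ and a random tariff $\phi$ with the following property. For either objective in \eqref{eq:obj}, a randomized algorithm that knows $f$ and $g$ and evaluates $\phi$ at most $Q$ times solves Problem~\ref{pb} with probability at most
\[\big((2ab+1)Q+1\big)\,q^{-a\tau-1}.\]
\end{thm}

The proof is in Appendix~\ref{app:oracle}. The tariff hides a table with $a$ rows and $b$ columns, filled with symbols from $[q]$. An element of the ground set guesses one entry in each row. Two costs per cell make an element prohibitively expensive unless all of its $a$ guesses are right. There are $b^a$ correct elements, but someone who knows only $a\tau$ entries can assemble at most $\tau^a$ of them. To stop the algorithm from reading the table off the values of $\phi$, we cap $\phi$ by the value of a fractional knapsack problem. A query is then no more informative than $2ab+1$ guessed sets.

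Using two oppositely ordered coordinates to encode one choice is a known device in geometric hardness proofs \citep{gkww}. The product over the rows plays the role of graph products for the independent set problem \citep{berman}.

\begin{remark}
\upshape The costs in Theorem~\ref{thm:oracle} span an exponential range when $q$ grows, although they have polynomially many bits. In Corollary~\ref{cor:log} below we take $q=2$, and their range is polynomial.
\end{remark}

\subsection{Explicitly given tariffs}
The exponential loss does not depend on $\phi$ being a black box. Call a tariff \emph{explicit} if it is given as a positive constant plus a sum of terms, each of which is the minimum of at most four linear forms with non-negative coefficients. All numbers are rational and written in binary.

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) of \citet{dinur} and \citet{mr} in the following form. There is a rational $\delta_0\in(0,1)$ such that no randomized algorithm with running time $\cO(2^{\delta_0N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment falsifies at least $\delta_0N$ clauses.

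\begin{thm}\label{thm:eth}
Under Gap-ETH, there is $\kappa>0$ such that the following holds for all integers $t\ge1$ and $m\ge t/\kappa$. Consider either objective in \eqref{eq:obj} with $f(S)=|S|$, where the input $I$ lists $m$ modular costs and an explicit tariff. No algorithm running in time $\cO(|I|^t)$ achieves the factor $2^{-\kappa m/t}$.
\end{thm}

Theorem~\ref{thm:eth} is proved in Appendix~\ref{app:eth}. We replace the hidden table by a satisfying assignment and write the conflict graph of \citet{fglss} into the tariff. Since the hidden constant may depend on $m$, the theorem excludes every factor $2^{-o(m)}$ in fixed-parameter time with parameter $m$.

\section{Matching the hardness through \textsc{Greedy} algorithms}\label{sec:greedy}
The \emph{greedy chain} of a pair $(F,G)$ on a ground set $C$ starts from $\emptyset$ and repeatedly adds to the current set $S$ an element that maximizes $F(i|S)/G(i|S)$, until it reaches $C$. We use the following special case of a known result.

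\begin{fact}[\citealp{perrault}, Theorem 2]\label{fact}
Let $F,G$ be non-negative, monotone and submodular on $C$, with $G$ of curvature at most $c$. For all $r>0$ and $T\subseteq C$, some set $S$ in the greedy chain satisfies
\[F(S)/r-G(S)\ \ge\ \gamma F(T)/r-G(T).\]
\end{fact}

By convention, the set $Z$ of elements with $G(i|\emptyset)=0$ is taken first. This amounts to applying the cited theorem to $F(\cdot\cup Z)$ on $C\setminus Z$, where all marginal costs are positive.

We would like to compute a chain for every weighted sum of the gains and the costs. The obstacle is the unknown scale of each cost in $S^*$. Guessing the most expensive element of $S^*$ for each cost takes $n^m$ trials. Geometrically, it means guessing an orthant that contains the cost vectors of the elements of $S^*$. The next proposition replaces these orthants by a much smaller family. Inequalities between vectors are coordinatewise.

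\begin{prop}\label{prop:cover}
Let $x^1,\dots,x^n\in\R^m$, let $h\ge2$ be an integer, and write $R(y)\triangleq\{i\in[n]:x^i\le y\}$. One can construct a list $\cC$ of at most
\[n^{h+2}(4h+4)^{m(h+3)}\]
subsets of $[n]$, with $\poly(m,h)\,n^2$ arithmetic operations per entry, such that the following holds. For every $y\in\R^m$ there is a random member $C$ of $\cC$ that is always contained in $R(y)$ and satisfies
\[\Pr[i\in C]\ \ge\ (1-1/h)^m\qquad\text{for all }i\in R(y).\]
\end{prop}

The proof is in Appendix~\ref{app:cover}. Covering ranges by precomputed subsets is the idea of range trees and of semigroup range searching \citep{bentley,chazelle,chan}. Capturing a fixed fraction of a range by one subset is the idea of Mnets \citep{mustafa}. What we need here is a fraction $e^{-\cO(m/h)}$ that does not depend on $n$ and holds for each point.

The construction filters the points one coordinate at a time, comparing their weighted ranks with a threshold of limited binary precision. A point that needs many bits in order to pass has its weight increased, in the spirit of the reweighting method of \citet{welzl}. As a result, no point needs much more than $\log_2n$ bits over all coordinates together, when $m$ is fixed. We then share $h$ times this number of bits among the coordinates at random.

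Algorithm~\ref{alg} runs \textsc{Greedy} inside each member of $\cC$, where the scales are known. We write $\bar f\triangleq f-f(\emptyset)$ and $\bar g\triangleq g-g(\emptyset)$. As in the case of two functions, $\Psi$ is used only in the last step.

\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Input}: $f,g,\Psi$, an integer $h\ge2$, and reals $r>1$ and $\eps\in(0,1)$.
\STATE $\cC\leftarrow$ the list of Proposition~\ref{prop:cover} for the points $x^i=\bar g(\{i\})$.
\STATE $L\leftarrow\lceil\log_r(n(k+m)/\eps)\rceil$ and $\Gamma\leftarrow\{1,r^{-1},\dots,r^{-L}\}$.
\STATE $\cS\leftarrow\{\emptyset,\{1\},\dots,\{n\}\}$.
\FOR{each non-empty $C\in\cC$ and each $(u,v)\in\Gamma^k\times\Gamma^m$}
\STATE $U_l\leftarrow\max_{i\in C}\bar f_l(\{i\})$ for $l\in[k]$, and $V_j\leftarrow\max_{i\in C}\bar g_j(\{i\})$ for $j\in[m]$.
\STATE $\hat F\leftarrow\sum_{l:U_l>0}u_l\bar f_l/U_l$ and $\hat G\leftarrow\sum_{j:V_j>0}v_j\bar g_j/V_j$.
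\STATE Add to $\cS$ all sets in the greedy chain of $(\hat F,\hat G)$ on $C$.
\ENDFOR
\STATE \textbf{Output}: a maximizer of $\Psi(f(S),g(S))$ over $S\in\cS$.
\end{algorithmic}
\caption{\textsc{Cover-Greedy}}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:alg}
Algorithm~\ref{alg} solves Problem~\ref{pb} with the factor
\[\alpha=\gamma\,r^{-2}(1-1/h)^m-\eps,\]
whenever this number is positive. The number of queries and arithmetic operations is at most
\[\poly(k,m,h)\; n^{h+4}\,(4h+4)^{m(h+3)}\,(L+1)^{k+m}.\]
\end{thm}

Theorem~\ref{thm:alg} is proved in Appendix~\ref{app:alg}. Together with Theorem~\ref{thm:oracle}, it gives the two corollaries below, whose parameters are chosen in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:main}
For all integers $k,m,t\ge1$, we have $\alpha^*(k,m,t)\le2^{-\lfloor m/(4t)\rfloor}$. If $t\ge7$, we also have $\alpha^*(k,m,t)\ge\gamma e^{-m/(t-6)}$. In particular,
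\[\alpha^*(k,m,t)=\exp(-\Theta(m/t))\qquad\text{for }7\le t\le m/4,\]
with constants that depend only on $c$.
\end{cor}

For example, with the $\cO(n^2)$ queries of a single greedy chain, eight modular costs already rule out every factor above $1/2$.

\paragraph{A growing number of functions}
The best of the empty set and the singletons always achieves the factor $1/n$. Indeed, pick $\{i\}$ with probability $1/n$ for each $i\in S^*$, and pick $\emptyset$ otherwise. The expected gains are at least $f(S^*)/n$, the expected costs are at most $g(S^*)$, and quasiconvexity concludes. Beyond logarithmically many costs, this rule is essentially optimal.

\begin{cor}\label{cor:log}
Fix $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] For every constant $K$, the factor $n^{-\delta}$ is achieved deterministically, with polynomially many queries and arithmetic operations, on instances with $k+m\le K\log_2n$.
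\item[(ii)] If $m=m(n)$ satisfies $m/\log n\to\infty$, then no algorithm with $\poly(n)$ queries achieves the factor $n^{-1+\delta}$, even for the objectives \eqref{eq:obj} with modular $f,g_1,\dots,g_m$.
\end{itemize}
\end{cor}

\begin{remark}
\upshape With one cost, \citet{perrault} do not need $\Psi$ to be monotone in the cost. With two costs and $c>0$, this assumption cannot be dropped. Any set function is a difference $g_1-g_2$ of non-negative monotone submodular functions \citep{ib}, and adding a large multiple of $|S|$ to both brings their curvatures below $c$. For $\Psi(x,y_1,y_2)=y_1-y_2$, Problem~\ref{pb} would then ask for the exact maximum of an arbitrary set function.
\end{remark}

\section{Conclusion}
The weak \textsc{Greedy} guarantee for DS and RS extends to any fixed number of gains and low-curvature costs, but with $\cO(n^t)$ queries each cost contributes a loss of order $1/t$ to the logarithm of the factor. Concave tariffs on modular costs already force this loss, and a covering of orthants matches it. We have not determined the constant in the exponent. Nor do we know the exact degree, as a function of $m$, that is needed to approach the factor $\gamma$.

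\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
\begin{proof}
We may assume that $n=(bq)^a$ and $m=2ab$. Additional elements get zero gain and zero cost, and additional costs are zero and ignored by the tariff.

\medskip\noindent\emph{The gain and the costs.}
A \emph{cell} is a pair $u\in[a]\times[b]$. The ground set is $([b]\times[q])^a$. We say that the element $i=((p_1,s_1),\dots,(p_a,s_a))$ \emph{writes} the symbol $s_j$ in the cell $(j,p_j)$, for each row $j\in[a]$. Put
\[\eta\triangleq(\alpha b^a-\tau^a)/3>0,\qquad D\triangleq\lceil2an^2/\eta\rceil.\]
Let $f(S)\triangleq|S|$. Each cell $u$ has two modular costs $g_u^+,g_u^-$, which vanish at $\emptyset$ and are given by
\begin{equation}\label{eq:costs}
\big(g_u^+(\{i\}),g_u^-(\{i\})\big)\triangleq
\begin{cases}(D^{s},D^{-s})&\text{if $i$ writes $s$ in $u$,}\\(0,0)&\text{if $i$ does not write in $u$.}\end{cases}
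\end{equation}

\noindent\emph{The tariffs.}
For a table $\sigma:[a]\times[b]\to[q]$, let $T_\sigma$ be the set of the $b^a$ elements that agree with $\sigma$ in every cell where they write. Define the linear form
\[\ell_\sigma(y)\triangleq\frac nD\sum_u\big(D^{-\sigma(u)}y_u^++D^{\sigma(u)}y_u^-\big).\]
If $i$ writes $s$ in $u$, then $u$ contributes $\frac nD(D^{s-\sigma(u)}+D^{\sigma(u)-s})$ to $\ell_\sigma(g(\{i\}))$. This equals $2n/D$ if $s=\sigma(u)$, and is at least $n$ otherwise. Hence
\begin{equation}\label{eq:ell}
\ell_\sigma(g(T_\sigma))\le\eta,\qquad\text{and}\qquad\ell_\sigma(g(S))\ge n\ \text{ if }S\not\subseteq T_\sigma.
\end{equation}
For $y\in\R_+^m$, let
\begin{equation}\label{eq:lp}
\phi_0(y)\triangleq\max\Big\{\sum_iz_i\ :\ z\in[0,1]^n,\ \sum_iz_i\,g(\{i\})\le y\Big\}.
\end{equation}
This function is non-negative, concave and non-decreasing, and $\phi_0(g(S))\ge|S|$ for all $S$. Therefore
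\[\phi_\sigma\triangleq\eta+\min\{\phi_0,\ \tau^a+\ell_\sigma\}\]
is a tariff. We take $\phi=\phi_\sigma$ with $\sigma$ uniformly random. Say that a set $S$ \emph{exposes} $\sigma$ if
\[|S|>\tau^a+\ell_\sigma(g(S)).\]

\noindent\emph{Every solution exposes $\sigma$.}
By \eqref{eq:ell}, we have $\phi_\sigma(g(T_\sigma))\le\tau^a+2\eta<\alpha|T_\sigma|$. Take $S^*=T_\sigma$ in Problem~\ref{pb}. For either objective, any solution $S$ must satisfy $|S|>\phi_\sigma(g(S))$. Since $\phi_0(g(S))\ge|S|$, the set $S$ exposes $\sigma$.

\medskip\noindent\emph{A fixed set rarely exposes $\sigma$.}
If $S$ exposes some table $\sigma$, then $|S|>\tau^a$, and $S\subseteq T_\sigma$ by \eqref{eq:ell}. Let $d_j$ be the number of cells of row $j$ in which some element of $S$ writes. An element of $T_\sigma$ is determined by its cells, so the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
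|S|\ \le\ \prod_{j=1}^ad_j\ \le\ \Big(\frac1a\sum_{j=1}^ad_j\Big)^a.
\end{equation}
Thus $S$ writes in at least $a\tau+1$ cells, and it determines in these cells every table that it exposes. A fixed set therefore exposes the random table with probability at most $q^{-a\tau-1}$.

\medskip\noindent\emph{A query amounts to $m+1$ sets.}
For each $y$, fix an optimal vertex $z$ of \eqref{eq:lp}, independently of $\sigma$. It has at most $m$ fractional coordinates. So the level sets $S_\theta\triangleq\{i:z_i>\theta\}$, for $\theta\in[0,1)$, form a family $\mathcal{L}(y)$ of at most $m+1$ sets. If $\phi_\sigma(y)\ne\eta+\phi_0(y)$, then
\[\tau^a<\phi_0(y)-\ell_\sigma(y)\le\sum_iz_i\big(1-\ell_\sigma(g(\{i\}))\big)=\int_0^1\big(|S_\theta|-\ell_\sigma(g(S_\theta))\big)\,d\theta.\]
In that case, some member of $\mathcal{L}(y)$ exposes $\sigma$.

\medskip
Now fix the random bits of the algorithm and run it on the tariff $\eta+\phi_0$. Collect its output and the families $\mathcal{L}(y)$ of its queries. This gives at most $(m+1)Q+1$ sets, none of which depends on $\sigma$. If none of them exposes $\sigma$, then the run on $\phi_\sigma$ receives the same answers and returns the same set, which is not a solution. A union bound, averaged over the random bits, proves the theorem.
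\end{proof}

\section{Proof of Theorem~\ref{thm:eth}}\label{app:eth}
\begin{proof}
Let $\kappa\triangleq\delta_0^2/64$. Given $t$ and $m\ge t/\kappa$, put
\[b\triangleq\lceil7t/\delta_0\rceil,\qquad a\triangleq\lfloor m/(2b)\rfloor,\qquad\alpha\triangleq2^{-\kappa m/t},\qquad\beta\triangleq\big((1-\delta_0/2)b\big)^a.\]
Since $2b\le16t/\delta_0\le m$, we have $a\ge1$ and $a\ge m/(4b)\ge\delta_0m/(32t)$. It follows that $(1-\delta_0/2)^a\le e^{-\kappa m/t}<\alpha$, that is, $\beta<\alpha b^a$. These four quantities are constants in the reduction.

\medskip\noindent\emph{The instance.}
Take a 3-CNF formula with $N\ge ab$ clauses. Split the clauses evenly among the $ab$ cells, and repeat a clause where necessary so that each cell holds $\lceil N/(ab)\rceil\le2N/(ab)$ clauses. A symbol for a cell picks one literal from each of its clauses, so there are $q\triangleq3^{\lceil N/(ab)\rceil}$ symbols. Use the ground set of Appendix~\ref{app:oracle}, of size $n=(bq)^a$, and the costs \eqref{eq:costs}, where $D$ is now the least power of two with $D\ge n^5$. The remaining $m-2ab$ costs are zero.

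Call a pair $(u,s)$ of a cell and a symbol a \emph{label}. Two labels, possibly equal, \emph{conflict} if they put different symbols in the same cell, or if one picks a literal and the other picks its negation. There are $abq\le n$ labels, hence at most $n^2$ conflicts. Define
\[z_{u,s}(y)\triangleq\min\{D^{-s}y_u^+,\,D^sy_u^-\},\qquad
\phi(y)\triangleq\beta+n\sum_{\text{conflicts }\{(u,s),(u',s')\}}\min\{z_{u,s}(y),z_{u',s'}(y)\}.\]
This is an explicit tariff. Run the supposed algorithm on this instance, and accept the formula if its output $S$ satisfies $|S|>\phi(g(S))$.

\medskip\noindent\emph{Completeness.}
Suppose that the formula has a satisfying assignment, and let $\sigma$ be a table that picks only true literals. Every conflict involves a label $(u,s)$ with $s\ne\sigma(u)$. For this label, $z_{u,s}(g(T_\sigma))\le nD^{-|s-\sigma(u)|}\le n/D$. Hence, for large $N$,
\[\phi(g(T_\sigma))\le\beta+n^4/D\le\beta+1/n<\alpha|T_\sigma|.\]
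For either objective, every solution of Problem~\ref{pb} thus leads to acceptance.

\medskip\noindent\emph{Soundness.}
Suppose that $|S|>\phi(g(S))$. If an element of $S$ writes $s$ in $u$, then $z_{u,s}(g(S))\ge1$. Since $|S|\le n$, there is no conflict among the labels written by $S$. In particular, $S$ writes at most one symbol per cell, so \eqref{eq:amgm} applies. As $|S|>\beta$, the set $S$ writes in more than $(1-\delta_0/2)ab$ cells. The literals picked in these cells are consistent. An assignment that makes them true falsifies fewer than $(\delta_0ab/2)\cdot2N/(ab)=\delta_0N$ clauses.

\medskip\noindent\emph{Running time.}
The instance consists of $\cO(n^2)$ numbers of $\cO(n\log n)$ bits. It can be written down, and the final test performed, in time $\cO(n^4)$. Since $n=\cO(3^{N/b})$ and $3^4<2^7$, the total time is
\[\cO(n^{4t})=\cO(3^{4\delta_0N/7})=\cO(2^{\delta_0N}).\]
This contradicts Gap-ETH.
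\end{proof}

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}
\begin{proof}
Let $\N\triangleq\{0,1,\dots\}$. For $v\in[0,1]$ and $d\in\N$, let $\lfloor v\rfloor_d\triangleq2^{-d}\lfloor2^dv\rfloor$. This truncation is non-decreasing in $d$ and lies in $(v-2^{-d},v]$. Put
\[\rho\triangleq1+\frac h{h+1},\qquad W\triangleq4h+4,\qquad A\triangleq\Big\lfloor\frac{h+1}h\log_2(nW^m)\Big\rfloor,\qquad B\triangleq hA.\]
Concavity of the logarithm gives $\log_2\rho\ge h/(h+1)$. Also, $1-\rho/2=2/W$. For $M\in\N$, let $\Delta_M\triangleq\{p\in\N^m:\sum_jp_j\le M\}$, so that $|\Delta_M|=\binom{M+m}m$.

\medskip\noindent\emph{The filter.}
Given thresholds $\theta\in[0,1]^m$, we define sets $C_0\supseteq\dots\supseteq C_m$ and positive weights $w_j$ on $C_j$. The weight of a set is the sum of the weights of its elements. Start with $C_0\triangleq[n]$ and $w_0\equiv1$. At step $j\in[m]$, give each $i\in C_{j-1}$ the rank
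\[\rk_j(i)\triangleq\frac{w_{j-1}(\{i'\in C_{j-1}:x_j^{i'}<x_j^i\})}{w_{j-1}(C_{j-1})},\]
and keep $C_j\triangleq\{i\in C_{j-1}:\rk_j(i)<\theta_j\}$. For $i\in C_j$, define its \emph{depth} and its new weight by
\[d_j(i)\triangleq\min\{d\in\N:\rk_j(i)<\lfloor\theta_j\rfloor_d\},\qquad w_j(i)\triangleq\rho^{d_j(i)}w_{j-1}(i).\]
If $C_{j-1}$ is empty, so is $C_j$. The output of the filter is $C_m$.

\medskip\noindent\emph{The list and its size.}
For each $p\in\Delta_B$, and each $\theta\in[0,1]^m$ such that every $\theta_j$ is a multiple of $2^{-p_j}$, put the output of the filter in $\cC$. All depths in such a run are at most $B$, so the run takes $\cO(mn(B+\log n))\le\poly(m,h)\,n^2$ operations.

There are at most $|\Delta_B|\,2^{B+m}$ runs, and $2^B\le(nW^m)^{h+1}$. With $\xi\triangleq\rho/2\in[2^{-1/(h+1)},1)$, we have
\[|\Delta_B|\le\sum_{p\in\N^m}\xi^{p_1+\dots+p_m-B}=\xi^{-B}(W/2)^m\le2^{B/(h+1)}(W/2)^m\le nW^m(W/2)^m.\]
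The list therefore has at most $n^{h+2}W^{m(h+3)}$ entries.

\medskip\noindent\emph{Runs guided by $y$.}
Fix $y\in\R^m$. For any $p\in\N^m$, not necessarily in $\Delta_B$, choose the thresholds one after the other by
\[v_j\triangleq\frac{w_{j-1}(\{i\in C_{j-1}:x_j^i\le y_j\})}{w_{j-1}(C_{j-1})},\qquad\theta_j\triangleq\lfloor v_j\rfloor_{p_j},\]
with $v_j\triangleq0$ if $C_{j-1}=\emptyset$. Call the output $C(p)$. It belongs to $\cC$ when $p\in\Delta_B$. Since the weights are positive, every $i\in C_{j-1}$ satisfies
\[\rk_j(i)<v_j\iff x_j^i\le y_j.\]
As $\theta_j\le v_j$, it follows that $C(p)\subseteq R(y)$. For $i\in C_{j-1}$ with $x_j^i\le y_j$, the number
\[d_j^*(i)\triangleq\min\{d\in\N:\rk_j(i)<\lfloor v_j\rfloor_d\}\]
is finite, and it depends on $p$ only through $p_1,\dots,p_{j-1}$. Such an $i$ belongs to $C_j$ if and only if $p_j\ge d_j^*(i)$. In that case $d_j(i)=d_j^*(i)$, because $\lfloor\theta_j\rfloor_d=\lfloor v_j\rfloor_d$ for $d\le p_j$.

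\medskip\noindent\emph{The total depth of a surviving point is at most $A$.}
In a guided run, consider the points of $C_j$ of depth $d$. We claim that their $w_{j-1}$-weight is at most $2^{1-d}w_{j-1}(C_{j-1})$. This is clear if $d=0$ or if there is no such point. Otherwise, let $i_0$ be one of them with the smallest $j$th coordinate. All of them lie in
\[\{i\in C_{j-1}:x_j^{i_0}\le x_j^i\le y_j\},\]
whose share of the weight of $C_{j-1}$ is $v_j-\rk_j(i_0)$. Minimality of $d=d_j^*(i_0)$ gives $\rk_j(i_0)\ge\lfloor v_j\rfloor_{d-1}>v_j-2^{1-d}$, which proves the claim. Consequently,
\[w_j(C_j)\le w_{j-1}(C_{j-1})\sum_{d\ge0}2^{1-d}\rho^d=W\,w_{j-1}(C_{j-1}).\]
Every $i\in C(p)$ thus satisfies $\rho^{d_1(i)+\dots+d_m(i)}=w_m(i)\le nW^m$. Taking logarithms, we obtain
\begin{equation}\label{eq:depth}
\sum_{j=1}^md_j^*(i)\le A\qquad\text{for all }p\in\N^m\text{ and }i\in C(p).
\end{equation}

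\noindent\emph{The random set.}
Let $C\triangleq C(p)$ with $p$ uniform on $\Delta_B$, and fix $i\in R(y)$. For $s\in\Delta_{B-A}$, define $p(s)\in\N^m$ one coordinate at a time by
\[p_j(s)\triangleq d_j^*(i)+s_j,\]
where $d_j^*(i)$ is computed from $p_1(s),\dots,p_{j-1}(s)$. By induction, $i$ survives each step, so $p(s)$ is well defined and $i\in C(p(s))$. By \eqref{eq:depth}, $p(s)\in\Delta_B$.

The map $s\mapsto p(s)$ is injective. Indeed, at the first index $j$ where $s$ and $s'$ differ, the two values of $d_j^*(i)$ coincide, so $p_j(s)\ne p_j(s')$. We conclude that
\[\Pr[i\in C]\ge\frac{|\Delta_{B-A}|}{|\Delta_B|}=\prod_{j=1}^m\frac{B-A+j}{B+j}\ge\Big(1-\frac AB\Big)^m=\Big(1-\frac1h\Big)^m.\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\begin{proof}
The algorithm computes at most $|\cC|(L+1)^{k+m}$ chains, each with $\cO((k+m)n^2)$ queries and operations. The complexity bound thus follows from Proposition~\ref{prop:cover}.

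Fix $S^*$. We first show that for all $\mu\in\R_+^k$ and $\lambda\in\R_+^m$, the functions $F\triangleq\sum_l\mu_l\bar f_l$ and $G\triangleq\sum_j\lambda_j\bar g_j$ satisfy
\begin{equation}\label{eq:scalar}
M\triangleq\max_{S\in\cS}\big(F(S)-G(S)\big)\ \ge\ \alpha F(S^*)-G(S^*).
\end{equation}

\noindent\emph{Bounding the weights.}
Since $\emptyset\in\cS$, we have $M\ge0$. We may therefore assume that $G(S^*)<\alpha F(S^*)$. After rescaling $(\mu,\lambda)$, we have $F(S^*)=1$ and $G(S^*)\le1$.

Let $y\triangleq\bar g(S^*)$. Monotonicity gives $S^*\subseteq R(y)$, and each $i\in R(y)$ satisfies $G(\{i\})\le G(S^*)\le1$. If some $i\in R(y)$ has $F(\{i\})\ge1$, then this singleton proves \eqref{eq:scalar}. So assume that there is no such $i$. For every non-empty $C\in\cC$ contained in $R(y)$, we then have $\mu_lU_l\le1$ and $\lambda_jV_j\le1$ for all $l$ and $j$.

\medskip\noindent\emph{Rounding the weights.}
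For such a set $C$, consider the iteration in which $u_l$ and $v_j$ are the least elements of $\Gamma$ that are at least $\mu_lU_l$ and $\lambda_jV_j$, respectively. Then
\[u_l\le r\mu_lU_l+r^{-L},\qquad v_j\le r\lambda_jV_j+r^{-L},\qquad r^{-L}\le\frac{\eps}{n(k+m)}.\]
On the subsets of $C$, submodularity gives $\bar f_l\le nU_l$ and $\bar g_j\le nV_j$. In particular, the functions omitted from $\hat F$ and $\hat G$ vanish there. Hence, on the subsets of $C$,
\begin{equation}\label{eq:round}
F\le\hat F\le rF+\frac{\eps k}{k+m},\qquad G\le\hat G\le rG+\frac{\eps m}{k+m}.
\end{equation}
Having curvature at most $c$ is preserved by non-negative combinations and by restriction to $C$. Fact~\ref{fact} thus gives a set $S\in\cS$, contained in $C$, such that
\[\hat F(S)/r-\hat G(S)\ \ge\ \gamma\hat F(S^*\cap C)/r-\hat G(S^*\cap C).\]
Using \eqref{eq:round} on both sides, and the monotonicity of $G$, we obtain
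\begin{equation}\label{eq:oneC}
M\ \ge\ \frac\gamma rF(S^*\cap C)-rG(S^*)-\eps.
\end{equation}
This also holds for $C=\emptyset$, since $M\ge0$.

\medskip\noindent\emph{Averaging over the cover.}
Let $C$ be the random set that Proposition~\ref{prop:cover} provides for $y$, and write $S^*=\{i_1,\dots,i_s\}$. By submodularity and monotonicity,
\[\E\,F(S^*\cap C)\ \ge\ \sum_{\nu=1}^s\Pr[i_\nu\in C]\;F(i_\nu|\{i_1,\dots,i_{\nu-1}\})\ \ge\ (1-1/h)^m.\]
Take expectations in \eqref{eq:oneC} and divide by $r$. Since $M\ge0$ and $r>1$,
\[M\ \ge\ M/r\ \ge\ \gamma r^{-2}(1-1/h)^m-G(S^*)-\eps,\]
which is \eqref{eq:scalar}.

\medskip\noindent\emph{From weighted sums to $\Psi$.}
Consider the polyhedron
\[P\triangleq\mathrm{conv}\{(\bar f(S),\bar g(S)):S\in\cS\}+\big((-\R_+^k)\times\R_+^m\big).\]
Every linear form that is bounded above on $P$ is of the form $(x,y)\mapsto\mu\cdot x-\lambda\cdot y$ with $\mu,\lambda\ge0$. By \eqref{eq:scalar}, no such form strictly separates $(\alpha\bar f(S^*),\bar g(S^*))$ from $P$, so this point lies in $P$. Adding back the values at $\emptyset$, and using $f(\emptyset)\ge\alpha f(\emptyset)$, we get a random member $S$ of $\cS$ with $\E f(S)\ge\alpha f(S^*)$ and $\E g(S)\le g(S^*)$. The monotonicity and the quasiconvexity of $\Psi$ now give
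\[\Psi(\alpha f(S^*),g(S^*))\le\Psi(\E f(S),\E g(S))\le\max_{S'\in\cS}\Psi(f(S'),g(S')).\qedhere\]
\end{proof}

\section{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:log}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $a\triangleq\lfloor m/(4t)\rfloor$. The upper bound is trivial if $a=0$. Otherwise, fix $\alpha>2^{-a}$ and apply Theorem~\ref{thm:oracle} with $b=2t$, $\tau=t$ and $n=(2tq)^a$. Any further gains are zero and ignored by $\Psi$. An algorithm with $\cO(n^t)=\cO(q^{at})$ queries succeeds with probability $\cO(1/q)$, which tends to $0$ as $q\to\infty$.

For the lower bound, apply Theorem~\ref{thm:alg} with $h=t-5$ and fixed $r$ and $\eps$. Then $L=\cO(\log n)$, so the number of queries is $\cO(n^{t-1}\log^{k+m}n)=\cO(n^t)$. Let $r\to1$ and $\eps\to0$, and use $1-1/h\ge e^{-1/(h-1)}$.

For $7\le t\le m/4$, the two bounds give $\gamma e^{-7m/t}\le\alpha^*(k,m,t)\le2^{-m/(8t)}$.
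\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
(i) Apply Theorem~\ref{thm:alg} with $h=\max\{2,\lceil8K/\delta\rceil\}$, $r=\lceil n^{\delta/4}\rceil$ and $\eps=1/n$. Both $h$ and $L$ are bounded in terms of $K$ and $\delta$, so the complexity is polynomial in $n$. Since $(1-1/h)^m\ge4^{-m/h}\ge n^{-\delta/4}$, the factor is at least $\gamma n^{-3\delta/4}/4-1/n$. This exceeds $n^{-\delta}$ for large $n$. The finitely many remaining values of $n$ are handled by exhaustive search.

(ii) Suppose that the algorithm makes $\cO(n^t)$ queries. Choose a constant $b$ so large that $\tau\triangleq\lceil(t+1)\log_2(2b)\rceil$ satisfies $2\tau\le(2b)^{\delta/2}$. In particular, $\tau<b$. Let $q=2$ and $a=\lfloor\log_{2b}n\rfloor$, so that $n/(2b)\le(2b)^a\le n$. For large $n$, we have $2ab\le m$ and
\[(\tau/b)^a\le(2b)^{-a(1-\delta/2)}\le(2b/n)^{1-\delta/2}\le\tfrac12\,n^{-1+\delta}.\]
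Theorem~\ref{thm:oracle} therefore applies with $\alpha=n^{-1+\delta}$. As $q^{a\tau}\ge(n/(2b))^{t+1}$, the success probability is $\cO((\log n)/n)$. Note also that $\eta\ge1/3$ in this construction. Hence $D=\cO(n^2\log n)$, and all non-zero costs of single elements lie in the polynomial range $[D^{-2},D^2]$.
\end{proof}

\end{document}
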